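# MINIMAX PREDICTION WITH SPIKY AND SINGULAR COEFFICIENTS IN FUNCTION-ON-FUNCTION REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* For function-on-function regression with a spiky coefficient surface, Luo and Qi (2023) bound the excess prediction error by a multiple of $n^{-1/2}$ plus a truncation error. We allow the coefficient to be any bounded linear operator from $C^d[0,1]$ to $L^2[0,1]$, and we allow the predictor to be observed with noise on a regular grid. We assume that the predictor has mean-square smoothness $\alpha>d$, that its linear statistics have equivalent $L^q$ and $L^2$ norms for some $q>2$, and that the regression error is independent of it and has finite variance. Over operators of bounded norm and rank at most $K\le\infty$, we determine the minimax rate for prediction from a new noisy curve, jointly in the sample size, the rank, the grid size and the measurement noise, with no logarithmic gap. For fixed $K$ and a sufficiently dense grid, the rate is faster than $n^{-1/2}$, however narrow the spikes are. It is attained by a sequence of convex fits that does not use $\alpha$, $d$ or $K$. Linear smoothers miss the rank-one rate by a power of $n$, and so does the one-component estimator of Luo and Qi tuned over a fixed finite grid.

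*Key words and phrases:* Auxiliary function, function-on-function regression, Grothendieck's theorem, measurement error, minimax rate, spiky functional data.

## 1. Introduction

The function-on-function (FOF) linear model relates a response curve $Y$ to a centered predictor curve $X$ through

$$Y(t)=\mathfrak U(t)+\int_0^1X(s)\mathfrak B(s,t)\,ds+\varepsilon(t),\qquad 0\le t\le1. \tag{1.1}$$

For spectra and other curves with sharp local features, $\mathfrak B$ may consist of narrow peaks and ridges. Luo and Qi (2023), extending Luo and Qi (2017), write such a surface as a derivative of a smooth auxiliary function and put a quadratic penalty on the latter. Their Theorem 2 bounds the excess prediction error, with high probability, by

$$M_Kn^{-1/2}+2\sum_{k>K}\sigma_k^2. \tag{1.2}$$

Here $K$ is the number of components and the $\sigma_k^2$ are the eigenvalues of the signal covariance, the first $K$ of which must be distinct. The constant $M_K$ depends on norms that grow without bound when a peak of fixed mass becomes narrower. The predictor must be observed without error, and the authors leave the noisy case open.

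Faster rates are known for regular coefficients. Crambes and Mas (2013) study principal component regression, and Lian (2015) and Sun et al. (2018) obtain minimax rates in reproducing kernel Hilbert spaces. Yan and Yao (2026) extend the latter theory to noisy observations at random times. All these results concern square-integrable surfaces. Mollenhauer, Mücke and Sullivan (2022) and Chen and Sanz-Alonso (2026) consider bounded operators between Hilbert spaces. Point evaluation is bounded on a Sobolev space only when the order exceeds $1/2$, and the paths of Brownian motion, for example, lie in no such space. Particular singular effects have separate theories, such as points of impact (Kneip, Poß and Sarda (2016)) and concurrent effects (Kneip, Liebl and Otto (2026)).

The closest work treats scalar responses with an $L^1$ penalty. Koltchinskii and Minsker (2014) assume sub-Gaussian predictors and errors. They obtain the rate $n^{-1/2}$ in general, and better bounds under an alignment condition on the spikes. For fixed designs, van de Geer and Lederer (2013) obtain faster rates from the entropy of convex hulls (see Ball and Pajor (1990)). The exponent that we find for $K=1$ is the one given by that entropy.

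We study the model

$$Y=\mathfrak U+TX+\varepsilon, \tag{1.3}$$

where $T:C^d[0,1]\to L^2[0,1]$ is an arbitrary bounded linear operator. Each predictor, including the new one, is recorded at spacing $1/N$ with noise variance at most $\sigma_X^2$. Suppose that $X$ has mean-square smoothness $\alpha>d$, and put $\gamma=\alpha-d$. Under the moment condition of Section 2.3, we prove that the minimax rate over operators of bounded norm and rank at most $K$ is

$$\Psi=\min\Big\{K^{\frac1{2\gamma+2}}n^{-\frac{2\gamma+1}{2\gamma+2}},\ n^{-\frac{2\gamma}{2\gamma+1}}\Big\}+N^{-2\gamma}+\Big(\frac{\sigma_X^2}{N}\Big)^{\frac{2\gamma}{2\alpha+1}}. \tag{1.4}$$

To our knowledge, no earlier result covers this class with a functional response, gives the dependence on $K$, or gives the cost of a noisy grid for it. Our moment condition is not implied by the conditions for (1.2). We show that it cannot simply be dropped.

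Section 2 presents the method and the theorems, Section 3 treats several predictors, and Section 4 discusses limitations. All proofs are in the Supplementary Material, which follows Section 4.

## 2. FOF Regression with One Predictor

Let $H=L^2[0,1]$, with norm $\|\cdot\|$. For a real or $H$-valued random variable $f$, write $\|f\|_P^2=E\|f\|^2$. We give $C^d[0,1]$ the norm

$$\|x\|_{(d)}=\max\big\{|x(0)|,\ldots,|D^{d-1}x(0)|,\ \sup_s|D^dx(s)|\big\},$$

and $\|T\|$ denotes the corresponding operator norm.

### 2.1. Representation of the coefficient

For $d=0$, model (1.3) includes integral effects, points of impact $Tx=\sum_ix(s_i)b_i$, concurrent effects $(Tx)(t)=b(t)x(t)$, and time-warped effects $b(t)x(g(t))$. It also includes every surface with $\sup_t\int|\mathfrak B(s,t)|ds\le R$, and then $\|T\|\le R$ whatever the width of its ridges. For $d\ge1$, it includes effects such as $b(t)D^dx(t)$. Define the variation of $T$ by

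$$V(T)=\sup\Big\{\sum_k\|T\psi_k\|:\ \Big\|\sum_k\pm\psi_k\Big\|_{(d)}\le1\text{ for all signs}\Big\},$$

where the families $\{\psi_k\}$ are finite. When $d=0$, the operator $T$ is integration against an $H$-valued measure (Diestel and Uhl (1977)). Its distribution function $\beta(s,\cdot)$ is an auxiliary function with $\mathfrak B=D_s\beta$, and $V(T)$ is the total variation of $\beta$. The following consequences of classical operator theory replace smoothness of the auxiliary function.

**Theorem 1.** *Let $T:C^d[0,1]\to H$ be bounded.*

*(a) For every random element $Z$ of $C^d[0,1]$,*
$$\|TZ\|_P^2\le\frac\pi2\|T\|^2\max_{\nu\le d}\sup_s\|D^\nu Z(s)\|_P^2 .$$

*(b) If $T$ has rank at most $K$, then $V(T)\le(\pi K/2)^{1/2}\|T\|$. If $d=0$ and $T$ has kernel $\mathfrak B$, then $\|T\|\le V(T)\le\int_0^1\|\mathfrak B(s,\cdot)\|ds$.*

### 2.2. Estimation procedure

We observe $n$ independent copies of $(W,Y)$, where $W(s)=X(s)+\delta(s)$ for $s\in\{0,1/N,\ldots,1\}$. Reserve two subsamples, each of size $n_0=\lfloor n/4\rfloor$.

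*Features.* Fix an integer $r\ge0$ with $r+1\le N$. Let $\bar j$ be the largest integer such that $(r+1)2^{\bar j}\le N$ and $\bar j\le\sqrt n$. For $0\le j\le\bar j$ and $0\le a\le2^j$, let $p_{ja}$ be the least squares polynomial of degree at most $r$ fitted to $W$ on

$$I_{ja}=[(a-1)2^{-j},(a+1)2^{-j}]\cap[0,1].$$

The features of level $0$ are the coefficients of $p_{0a}$ in powers of $s-a$. Those of level $j\ge1$ are the coefficients of $p_{ja}-p_{j-1,a'}$ in powers of $2^js-a$, for all pairs with $|a-2a'|\le2$.

If complete curves are available, we also use the scores $\langle X,\widehat\eta_k\rangle$, with level $\lfloor\log_2k\rfloor$. Here the $\widehat\eta_k$ are the ordered eigenfunctions, with positive eigenvalues, of $\widehat\Sigma=n_0^{-1}\sum X_i\otimes X_i$, computed from the first subsample. If $X$ is only an element of $L^2[0,1]$, we use these scores alone.

Denote the features by $x_k$ and their levels by $j(k)$. Level $j$ has at most $A2^j$ features, where $A=6r+7$. For coefficients $b_k\in H$ and an integer $J\ge0$, put

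$$f_b=\sum_kx_kb_k,\qquad c_{kJ}=\max\{j(k)-J,0\}.$$

*Penalized fits.* Group the remaining observations in pairs, and replace each pair by its difference divided by $\sqrt2$. This removes the intercept and makes the error symmetric. Split the differences into batches of sizes $n_\ell=\lfloor n/\{4\ell(\ell+1)\}\rfloor$, for $1\le\ell\le\ell^*=\lceil\log n\rceil$. Let $\|\cdot\|_\ell$ be the empirical $L^2$ norm on batch $\ell$.

Fix $\tau>0$, and put $[y]_\tau=y\min(1,\tau/\|y\|)$. Start from $\widehat f_{\ell^*+1}=0$. For $\ell=\ell^*,\ldots,1$, form the working responses $\widetilde Y=\widehat f_{\ell+1}+[Y-\widehat f_{\ell+1}]_\tau$ on batch $\ell$. Let $\widehat f_\ell=f_{\widehat b}$, where $(\widehat b,\widehat J)$ minimizes

$$\|\widetilde Y-f_b\|_\ell^2+\lambda_\ell P_J(b)+\lambda_\ell^22^J,\qquad P_J(b)=\sum_kc_{kJ}^{1/2}\|x_k\|_\ell\|b_k\|, \tag{2.1}$$

over all $b$ and all $J$ with $2^J\le n/\log^3n$. We take $\lambda_\ell=18\{32\pi(2A+1)\}^{1/2}\tau n_\ell^{-1/2}$.

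Finally, let $\widehat{\mathfrak U}$ be the average of $Y-\widehat f_1$ over the second subsample. The prediction $\widehat Y_{\rm pred}$ is $\widehat{\mathfrak U}+\widehat f_1$, evaluated at the features of the new curve.

The penalty in (2.1) is a group lasso penalty (Yuan and Lin (2006)), with weights modeled on the wavelet thresholds of Delyon and Juditsky (1996). The working responses are Huber's (1981) modified residuals.

### 2.3. Asymptotic results

We measure performance by the excess prediction error

$$\mathcal R=E\big[\|\widehat Y_{\rm pred}-Y_{\rm new}\|^2\mid\text{data}\big]-E\|\varepsilon\|^2 .$$

Let $\mathcal L$ be the linear span of the $\delta(s)$ and the continuous linear functionals of $X$.

**Condition 1.** *The error $\varepsilon$ is centered and independent of $(X,\delta)$, and $v^2=E\|Y-EY\|^2<\infty$. Every $\xi\in\mathcal L$ is centered and square integrable, and $(E|\xi|^q)^{1/q}\le\kappa\|\xi\|_P$ for fixed $q\in(2,4]$ and $\kappa$.*

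With $q=4$, this is the usual kurtosis condition, applied to $X$ and $\delta$ jointly (Cai and Yuan (2012); Yan and Yao (2026)). It holds when $(X,\delta)$ is Gaussian.

**Condition 2.** *The paths of $X$ lie in $C^d[0,1]$, and $d<\alpha\le r+1$. With $\underline\alpha=\lceil\alpha\rceil-1$, the map $s\mapsto X(s)\in L^2(P)$ has derivatives of orders $0,\ldots,\underline\alpha$ bounded by $L$. The last of these is Hölder continuous with exponent $\alpha-\underline\alpha$ and constant $L$. The $\delta(s)$ are uncorrelated, with variances at most $\sigma_X^2\le N$.*

**Theorem 2.** *Assume Condition 1, and let $\tau\ge C_0v$, where $C_0$ is a sufficiently large constant depending only on $(q,\kappa,r)$. Let $0<\epsilon<1$. The following hold for all $n\ge n(\epsilon)$, where $n(\epsilon)$ depends only on $(\epsilon,q,\kappa,r)$ and, in (a), on $(\alpha,d)$.*

*(a) Assume Condition 2. Suppose that $\|T\|\le R$ and $V(T)\le2R\sqrt K$ for some $1\le K\le\infty$. The second inequality holds, in particular, if $T$ has rank at most $K$. Then, with probability at least $1-\epsilon$,*

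$$\mathcal R\le M\Psi, \tag{2.2}$$

*where $\Psi$ is given by (1.4) and $M$ depends only on $(q,\kappa,r,\alpha,d,L,R,\tau)$.*

*(b) Suppose instead that complete curves $X\in L^2[0,1]$ are observed, that $E\|X\|^2<\infty$, and that $T$ is bounded on $L^2[0,1]$. Let $\theta_1\ge\theta_2\ge\cdots$ be the covariance eigenvalues of $X$, and put $\Theta_m=\sum_{k>m}\theta_k$. For every $1\le m\le\sqrt n$ and every operator $T'$ with square-integrable kernel $\mathfrak B'$, with probability at least $1-\epsilon$,*

$$\mathcal R\le\frac C\epsilon\Big\{\|(T-T')X\|_P^2+\|\mathfrak B'\|_{L^2}^2\frac{\Theta_m}{m}+\frac{\tau^2m}{n}\Big\}, \tag{2.3}$$

*where $C$ depends only on $(q,\kappa,r)$.*

Part (a) is the main result. It needs no eigengap, no lower bound on the covariance of $X$, and no separation or minimum width for the spikes. For Brownian predictors on a sufficiently dense grid, with $d=0$, it gives $n^{-2/3}$ whenever $V(T)$ is bounded. It gives $n^{-1/2}$ over the whole unit ball of operators, including concurrent and time-warped effects, for which no surface $\mathfrak B$ exists.

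Part (b) has the order familiar from the theory of square-integrable coefficients. We include it to compare with (1.2) when $X$ has no smoothness. If $T'$ is the optimal $K$-term representation of Luo and Qi (2023), the first term in braces is $\sum_{k>K}\sigma_k^2$. If $\mathfrak B$ is square integrable, we may take $T'=T$, and that term vanishes. Choosing $m$ as an arbitrarily small multiple of $\sqrt n$ then gives $\mathcal R=o_P(n^{-1/2})$ for fixed $\tau$, with no truncation error.

A bound on $E\|X\|^4$, as assumed for (1.2), permits no uniform improvement. Let $e$ be a unit function, let $X=\pm n^{1/4}e$ with probability $1/(2n)$ each, and let $X=0$ otherwise. Then $E\|X\|^4=1$. For $n\ge2$, all sampled predictors vanish with probability at least $1/4$. On that event, any method has error at least $n^{-1/2}$ for one of the two operators $\pm e\otimes e$.

We next show that (2.2) is sharp. Fix $\alpha>d$ and positive $L$, $R$ and $\sigma$. Let $\mathcal P_K$ consist of the Gaussian models (1.3) that satisfy Conditions 1 and 2 and have independent $N(0,\sigma_X^2)$ measurement errors, $E\|\varepsilon\|^2\le\sigma^2$, $\|T\|\le R$, and rank at most $K$. By Theorem 1(a), $v^2\le\pi R^2L^2/2+\sigma^2$, so one value of $\tau$ serves the whole class.

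**Theorem 3.** *There is $c>0$, depending only on $(\alpha,d,L,R,\sigma)$, such that for all $n,N\ge1$, all $K\in\{1,2,\ldots,\infty\}$ and all $\sigma_X^2\le N$,*

$$\inf_{\widehat Y_{\rm pred}}\ \sup_{\mathcal P_K}P(\mathcal R\ge c\Psi)\ge\frac18 .$$

*The infimum is over all functions of the training data and $W_{\rm new}$.*

The final theorem explains why we do not use a quadratic penalty. It parallels the gap between linear and nonlinear estimation found by Donoho and Johnstone (1998). Suppose that complete curves are observed. We say that a method *selects from $G$ linear smoothers* if, whenever $Y_i=y_ie_1$ for a fixed unit function $e_1$,

$$\langle\widehat Y_{\rm pred},e_1\rangle=\widehat z_0+\widehat z_1\sum_{i=1}^nh_{\widehat g,i}(X_{\rm new})\,y_i. \tag{2.4}$$

Here the linear functionals $h_{g,i}$, for $1\le g\le G$, may depend on $X_1,\ldots,X_n$, while $\widehat z_0$, $\widehat z_1$ and $\widehat g$ may depend on all the training data.

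This covers ridge, spline and principal component regression with $G$ candidate tunings. It also covers the one-component estimator of Luo and Qi (2023), for any derivative orders. Indeed, for such responses, the numerator of their criterion (2.5) is the square of a linear form in $\phi$ whose coefficients are linear in $y$. The denominator is a positive definite quadratic form that does not involve $y$. The maximizer is therefore a scalar multiple of a linear function of $y$.

**Theorem 4.** *Fix $G$. There is $c_G>0$ such that, for all large $n$ and every method that selects from $G$ linear smoothers, some model in $\mathcal P_1$ with an infinitely differentiable kernel satisfies*

$$P\big(\mathcal R\ge c_Gn^{-2\gamma/(2\gamma+1)}\big)\ge\frac12 .$$

Thus, on a single narrow peak, these methods can be as slow as the minimax rate over all bounded operators. For $\gamma=1/2$, the comparison with (2.2) on a dense grid is $n^{-1/2}$ against $n^{-2/3}$.

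### 2.4. Computation

For fixed $J$, problem (2.1) is convex, and its coefficients can be taken in the span of the observed responses. The procedure solves $O(\log^2n)$ such problems, each with $O(N+n)$ groups. It needs the degree $r$ and the clipping level $\tau$, for which bounds on $v$ and on the constants of Condition 1 suffice. It does not use $\alpha$, $d$, $K$ or $\sigma_X$.

## 3. FOF Regression with Multiple Predictors

Suppose that $Y=\mathfrak U+T(X_1,\ldots,X_p)+\varepsilon$, with $p$ fixed and $T$ bounded on $(C^d[0,1])^p$ under the maximum norm. Assume Condition 2 for each predictor and Condition 1 for all of them jointly. Pool the local features of the $p$ curves, and replace $A$ by $pA$.

The product space is again a space of continuous functions on a compact set, so the proofs of Theorems 1 and 2(a) apply, with constants that also depend on $p$. No restriction on collinearity is needed. The lower bounds follow by setting $X_2=\cdots=X_p=0$.

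## 4. Conclusion

Under Conditions 1 and 2, (1.4) is the minimax rate over bounded coefficient operators of rank at most $K$. The cost in the sample size does not depend on the width of the spikes, and the cost of observing the predictor on a noisy grid is additive.

Several questions remain. Our results concern prediction at a new curve, and do not address the in-sample and componentwise bounds of Luo and Qi (2023). The new curve is observed on the same noisy grid as the training curves. Prediction at a noise-free new curve, as in Yan and Yao (2026), may have a different dependence on $N$. Theorem 4 does not cover the estimator of Luo and Qi with several components. Finally, our tuning constants are conservative, and we have not studied the method numerically.

## Supplementary Material

### S1.1. Proof of Theorem 1

The little Grothendieck theorem (Pisier (2012, Section 5)) states the following. If $\mathcal S$ is compact and $T$ is a bounded operator from the real space $C(\mathcal S)$ to a Hilbert space, then there is a probability measure $\mu$ on $\mathcal S$ such that $\|Tx\|^2\le(\pi/2)\|T\|^2\int x^2d\mu$ for all $x$.

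The map $x\mapsto(x(0),\ldots,D^{d-1}x(0),D^dx)$ is an isometry from $C^d[0,1]$ onto $C(\mathcal S)$, where $\mathcal S$ is the union of $[0,1]$ and $d$ isolated points. Taking expectations proves (a).

For (b), let $g$ be standard Gaussian on the range of $T$. For a family $\{\psi_k\}$ in the definition of $V(T)$,

$$\sum_k\|T\psi_k\|=\sqrt{\pi/2}\,E\sum_k|\langle g,T\psi_k\rangle|\le\sqrt{\pi/2}\,\|T\|\,E\|g\|\le\sqrt{\pi K/2}\,\|T\|.$$

When $d=0$, the constraint on the family is $\sum_k|\psi_k(s)|\le1$ for all $s$, and the kernel bound follows from Minkowski's inequality. A family with one member gives $\|T\|\le V(T)$. ∎

### S1.2. An oracle inequality

Condition on the first subsample, so that the features are fixed elements of $\mathcal L$. Put $f_0=TX$. For $n'\le n$, define

$$\mathcal A(n')=\inf_{b,\ 2^J\le n/\log^3n}\Big\{\|f_b-f_0\|_P^2+\frac{\tau}{\sqrt{n'}}\sum_kc_{kJ}^{1/2}\|x_k\|_P\|b_k\|+\frac{\tau^22^J}{n'}\Big\}.$$

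In this subsection, constants depend only on $(q,\kappa,A)$.

**Proposition 1.** *Under Condition 1, if $\tau\ge C_0v$ and $n\ge n(\epsilon)$, then with probability at least $1-\epsilon$,*
$$\mathcal R\le C\{\mathcal A(n)+\tau^2/(n\epsilon)\}.$$

Differencing preserves $L^2$ norms and multiplies $\kappa$ by at most $\sqrt2$. We enlarge $\kappa$ accordingly. Minkowski's inequality in $L^{q/2}$ extends the moment bound to $H$-valued variables whose coordinates lie in $\mathcal L$.

We first record a form of the small-ball argument of Koltchinskii and Mendelson (2015).

**Lemma 1.** *There is $c_1\in(0,1)$ with the following property. Let $\mathcal G\subset\mathcal L$ consist of variables with $\|g\|_P=1$. For a sample of size $n'$ and independent random signs $\varsigma_i$, suppose that $E\sup_{\mathcal G}|n'^{-1}\sum_i\varsigma_ig_i|\le c_1$. Then, with probability at least $1-e^{-c_1n'}$, every $g\in\mathcal G$ has empirical norm at least $c_1$.*

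*Proof.* Hölder's inequality gives $P(|g|\ge1/2)\ge\pi_0=\{3/(4\kappa^2)\}^{q/(q-2)}$. Put $c_1=\pi_0^2/32$ and $\phi(u)=\min(1,2|u|)$, so that $E\phi(g)\ge\pi_0$. By symmetrization and contraction (Ledoux and Talagrand (1991)), the quantity $\sup_{\mathcal G}\{E\phi(g)-n'^{-1}\sum_i\phi(g_i)\}$ has expectation at most $8c_1\le\pi_0/4$. By the bounded differences inequality, it is at most $\pi_0/2$ with probability at least $1-e^{-n'\pi_0^2/8}$. On this event, $2n'^{-1}\sum_i|g_i|\ge\pi_0/2$ for every $g$. ∎

For the unit sphere of a subspace of dimension $D$, the expectation in Lemma 1 is at most $(D/n')^{1/2}$.

*Proof of Proposition 1.* In Steps 1–4, fix $\ell$, condition on the earlier batches, and write $\lambda=\lambda_\ell$. Note that $n_\ell\ge cn/\log^2n$. Hence $2^J=o(n_\ell)$ and $\max_kj(k)=o(n_\ell)$, uniformly in $J$ and $\ell$.

Put $\widetilde f=E(\widetilde Y\mid X,\delta)$ and $\zeta=\widetilde Y-\widetilde f$. Given the predictors, the $\zeta_i$ are independent and centered, and $\|\zeta_i\|\le2\tau$.

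*Step 1: Sparsification.* For $S\subset\{k:c_{kJ}>0\}$, put $c(S)=\sum_{k\in S}c_{kJ}$. Let $\mathcal V_{JS}$ be the span of the features in $S$ and those of level at most $J$. Then

$$\dim\mathcal V_{JS}\le2A2^J+c(S),\qquad \sum_Se^{-2c(S)}\le\exp\Big\{A2^J\sum_{i\ge1}(2e^{-2})^i\Big\}\le e^{A2^J}. \tag{S.1}$$

We use Maurey's sampling argument (Pisier (1981)). Given $b$ and $t>0$, put $w_k=\|x_k\|_\ell\|b_k\|$. Include each $k$ with $c_{kJ}>0$ in $S$ independently, with probability $\pi_k=\min\{1,w_k/(tc_{kJ}^{1/2})\}$. Set $b_k^*=b_k/\pi_k$ for $k\in S$, set $b_k^*=b_k$ when $c_{kJ}=0$, and set $b_k^*=0$ otherwise.

Let $E^*$ denote expectation over $S$. On the batch, $E^*f_{b^*}=f_b$, and

$$E^*c(S)\le\frac{P_J(b)}t,\qquad E^*\|f_{b^*}-f_b\|_\ell^2=\sum_{k:\,0<\pi_k<1}(\pi_k^{-1}-1)w_k^2\le tP_J(b). \tag{S.2}$$

*Step 2: The noise term.* Let $\Pi$ be the orthogonal projection in $\mathbb R^{n_\ell}$ onto the evaluation vectors of $\mathcal V_{JS}$, acting also on $H^{n_\ell}$. Let $D$ be its rank. The function

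$$\Phi(\zeta)=\exp\{n_\ell\|\Pi\zeta\|_\ell^2/(32\pi\tau^2)\}$$

is convex. Conditionally on the predictors, symmetrization and Jensen's inequality give $E\Phi(\zeta)\le E\Phi((\sqrt{2\pi}g_i\zeta_i)_i)$, where the $g_i$ are independent standard normal variables.

Given $\zeta$, the last exponent is $g^{\rm T}Bg$, with $B_{ii'}=\Pi_{ii'}\langle\zeta_i,\zeta_{i'}\rangle/(16\tau^2)$. This matrix is nonnegative definite, with norm at most $1/4$ and trace at most $D/4$. Hence $E\Phi(\zeta)\le E\det(I-2B)^{-1/2}\le e^{D/2}$.

Put $\omega=\lambda/18$, and let $u>0$. Apply Markov's inequality and a union bound with weights $\exp\{-2c(S)-A2^J-J-1\}$, whose sum is at most one by (S.1). With probability at least $1-e^{-u}$,

$$\|\Pi\zeta\|_\ell^2\le\omega^2\{2^J+c(S)+u\}\quad\text{for all }J\text{ and }S.$$

On this event, take $t=\omega$ in Step 1. We have

$$\langle\zeta,f_b\rangle_\ell=E^*\langle\Pi\zeta,f_{b^*}\rangle_\ell\le E^*\big\{4\|\Pi\zeta\|_\ell^2+\tfrac1{16}\|f_{b^*}\|_\ell^2\big\}.$$

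By (S.2), it follows that for all $b$ and $J$,

$$2\langle\zeta,f_b\rangle_\ell\le\tfrac18\|f_b\|_\ell^2+\tfrac12\lambda P_J(b)+\tfrac12\lambda^2(2^J+u). \tag{S.3}$$

*Step 3: Comparison of norms.* This step follows the idea of Oliveira's (2016) transfer principle. Put $c_0=c_1^2/4$. For large $n$, (S.1) shows that each $\mathcal V_{JS}$ with $c(S)\le c_0n_\ell$ has dimension at most $c_1^2n_\ell$. For each $J$, there are at most $\exp(2c_0n_\ell+A2^J)$ such spaces.

By Lemma 1, with probability at least $1-e^{-c_1n_\ell/4}$, the inequality $\|f\|_P\le c_1^{-1}\|f\|_\ell$ holds on all these spaces. Summing over coordinates extends it to $H$-valued coefficients. It also holds for each single feature, because $c_{kJ}\le c_0n_\ell$.

If $P_J(b)>0$, take $t=4P_J(b)/(c_0n_\ell)$ in Step 1. The bound for single features gives $E^*\|f_{b^*}-f_b\|_P^2\le c_1^{-2}tP_J(b)$. By Markov's inequality, some realization satisfies all three inequalities

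$$c(S)\le c_0n_\ell,\qquad\|f_{b^*}-f_b\|_\ell^2\le4tP_J(b),\qquad\|f_{b^*}-f_b\|_P^2\le4c_1^{-2}tP_J(b).$$

The triangle inequality yields, for all $b$ and $J$,

$$\|f_b\|_P^2\le C\{\|f_b\|_\ell^2+P_J(b)^2/n_\ell\}. \tag{S.4}$$

If $P_J(b)=0$, the penalized terms vanish in both norms, and (S.4) holds directly.

*Step 4: One fit.* Fix $(b,J)$ for which the expression defining $\mathcal A(n_\ell)$ is at most $2\mathcal A(n_\ell)$. Put

$$\mathcal D=\|f_b-\widetilde f\|_\ell^2+\lambda P_J(b)+\lambda^2(2^J+u).$$

For $J'=\max(J,\widehat J)$, we have $P_{J'}(\widehat b-b)\le P_{\widehat J}(\widehat b)+P_J(b)$. Compare the values of (2.1) at $(\widehat b,\widehat J)$ and $(b,J)$, and apply (S.3) to $(\widehat b-b,J')$. This gives

$$\|\widehat f_\ell-\widetilde f\|_\ell^2+\lambda P_{\widehat J}(\widehat b)\le3\mathcal D .$$

Hence $\|\widehat f_\ell-f_b\|_\ell^2\le8\mathcal D$ and $\lambda P_{J'}(\widehat b-b)\le4\mathcal D$. Put $\rho_\ell=\|\widehat f_\ell-f_0\|_P$. Since $n_\ell\lambda^2\ge\tau^2$, inequality (S.4) gives a constant $C_*\ge1$ such that

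$$\rho_\ell^2\le C_*\mathcal D+4\mathcal A(n_\ell)\qquad\text{whenever }\mathcal D\le\tau^2. \tag{S.5}$$

*Step 5: Clipping bias.* The map $h(y)=y-[y]_\tau$ is odd and 1-Lipschitz, and it vanishes for $\|y\|\le\tau$. Put $\Delta=f_0-\widehat f_{\ell+1}$. Since the differenced error is symmetric and independent of the predictors,

$$\widetilde f-f_0=-E_\varepsilon\{h(\varepsilon+\Delta)-h(\varepsilon)\}.$$

Thus $\|\widetilde f-f_0\|\le\|\Delta\|$ always. When $\|\Delta\|\le\tau/2$, we also have $\|\widetilde f-f_0\|\le\|\Delta\|P(\|\varepsilon\|>\tau/2)\le4C_0^{-2}\|\Delta\|$.

Put $\eta=1/(16C_*)$, and choose $a_0\in(0,1)$ with $\kappa^q(2a_0)^{q-2}\le\eta/2$. If $16C_0^{-4}\le\eta/2$ and $\rho_{\ell+1}\le a_0\tau$, then

$$\|\widetilde f-f_0\|_P^2\le16C_0^{-4}\rho_{\ell+1}^2+(2/\tau)^{q-2}\kappa^q\rho_{\ell+1}^q\le\eta\rho_{\ell+1}^2 .$$

The inequality of von Bahr and Esseen (1965) states that $E|\sum\xi_i|^{p}\le2\sum E|\xi_i|^{p}$ for independent centered variables and $1\le p\le2$. Apply it with $p=q/2$ to the centered versions of

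$$\|\widetilde f-f_0\|^2,\qquad\|f_b-f_0\|^2,\qquad\sum_kc_{kJ}^{1/2}\|b_k\|\,x_k^2/\|x_k\|_P,$$

omitting features with $\|x_k\|_P=0$. The first variable has $L^{q/2}$ norm at most $\kappa^2\rho_{\ell+1}^2$. Each of the others has $L^{q/2}$ norm at most $\kappa^2$ times its mean.

Except with probability $Cn_\ell^{1-q/2}$, the first sample average is therefore at most $2\eta\rho_{\ell+1}^2$, and the other two are at most twice their means. Using $2\|x_k\|_\ell\le\|x_k\|_\ell^2/\|x_k\|_P+\|x_k\|_P$, we obtain

$$\mathcal D\le4\eta\rho_{\ell+1}^2+C\{\mathcal A(n_\ell)+\tau^2u/n_\ell\}. \tag{S.6}$$

*Step 6: Recursion.* Take $u=u_\ell=\ell+\log(4/\epsilon)$. The choice $b=0$, $J=0$ shows that $\mathcal A(n_\ell)\le\tau^2/C_0^2+\tau^2/n_\ell$. For large $C_0$ and $n$, (S.5) and (S.6) show that $\rho_{\ell+1}\le a_0\tau$ implies $\mathcal D\le\tau^2$ and

$$\rho_\ell^2\le\tfrac14\rho_{\ell+1}^2+C\{\mathcal A(n_\ell)+\tau^2u_\ell/n_\ell\}\le a_0^2\tau^2 .$$

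The induction starts because $\rho_{\ell^*+1}\le v\le a_0\tau$. Its total failure probability is at most $\epsilon/4+o(1)$.

Now $\mathcal A(n_\ell)\le(n/n_\ell)\mathcal A(n)$, $n/n_\ell\le C\ell^2$, and $4^{-\ell^*}\le1/n$. Summing the recursion gives

$$\rho_1^2\le C\{\mathcal A(n)+\tau^2\log(4/\epsilon)/n\}.$$

Finally, $\mathcal R=\rho_1^2+\|\widehat{\mathfrak U}-\mathfrak U\|^2$. On the event above, the last term has conditional mean at most $2\tau^2/n_0$. Markov's inequality completes the proof. ∎

### S1.3. Proof of Theorem 2

*Part (a).* Constants may now depend on the parameters listed for $M$. Put $e_j=2^{-j\alpha}+\sigma_X(2^j/N)^{1/2}$.

The number $N_{ja}$ of grid points in $I_{ja}$ is at least $r+1$ and is of order $N2^{-j}$. These points contain $\lfloor N_{ja}/(r+1)\rfloor$ disjoint arithmetic progressions of length $r+1$. In the variable $2^js-a\in[-1,1]$, their spacing is at least $1/\{4(r+1)\}$.

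The corresponding Vandermonde matrices have uniformly bounded inverses. Hence the Gram matrix of the local fit is bounded below by $cN_{ja}I$. Each coefficient of $p_{ja}$ is therefore a weighted sum of the data, with weights bounded by $C/N_{ja}$.

Fix $s_0$, and let $p$ be the mean-square Taylor polynomial of $X$ at $s_0$, of degree $\underline\alpha\le r$. Then $\|X(s)-p(s)\|_P\le L|s-s_0|^\alpha$. For $\nu\le d$, we have $D^\nu p(s_0)=D^\nu X(s_0)$ almost surely, because the pathwise and mean-square derivatives are limits in probability of the same difference quotients.

The local fit reproduces $p$. Hence, if $I_{ja}$ is within distance $C2^{-j}$ of $s_0$, every coefficient of $p_{ja}-p$ in powers of $2^js-a$ has $L^2(P)$ norm at most $Ce_j$. Taking $s_0=a2^{-j}$ and subtracting the fits at adjacent levels gives

$$\|x_k\|_P\le Ce_j\quad\text{for each local feature of level }j\ge1. \tag{S.7}$$

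Choose a smooth $\chi$ supported in $[-1,1]$ whose integer translates sum to one. Put $\chi_{ja}(s)=\chi(2^js-a)$ and $Q_j=\sum_a\chi_{ja}p_{ja}$. Since $Q_j-p=\sum_a\chi_{ja}(p_{ja}-p)$, the same coefficient bound gives $\|D^\nu(Q_j-X)(s_0)\|_P\le C2^{j\nu}e_j$ for $\nu\le d$. By Theorem 1(a),

$$\|TQ_j-TX\|_P\le C2^{jd}e_j. \tag{S.8}$$

Moreover,

$$Q_j-Q_{j-1}=\sum_{|a-2a'|\le2}\chi_{ja}\chi_{j-1,a'}(p_{ja}-p_{j-1,a'})=\sum_{j(k)=j}x_k\psi_k,$$

where the last sum is over local features. Each $\psi_k$ has the form $\chi_{ja}\chi_{j-1,a'}(2^js-a)^i$ with $i\le r$. The function $Q_0$ has a similar expansion. A bounded number of the $\psi_k$ of a given level are nonzero at any point, so $\|\sum_{j(k)=j}\pm\psi_k\|_{(d)}\le C2^{jd}$. Therefore

$$\sum_{j(k)=j}\|T\psi_k\|\le C2^{jd}V(T). \tag{S.9}$$

Let $j_N$ be the largest $j\le\bar j$ with $\sigma_X^22^j/N\le2^{-2j\alpha}$. It exists because $\sigma_X^2\le N$. Then $e_j\le2\cdot2^{-j\alpha}$ for $j\le j_N$, and by maximality,

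$$2^{-2\gamma j_N}\le C\big\{N^{-2\gamma}+(\sigma_X^2/N)^{2\gamma/(2\alpha+1)}+2^{-2\gamma\sqrt n}\big\}\le C\Psi .$$

For $j^*\le j_N$, take $b_k=T\psi_k$ for the local features of level at most $j^*$, and $b_k=0$ otherwise. Then $f_b=TQ_{j^*}$. By (S.7)–(S.9),

$$\mathcal A(n)\le C\Big\{2^{-2\gamma j^*}+\sqrt{K/n}\sum_{J<j\le j^*}(j-J)^{1/2}2^{-\gamma j}+2^J/n\Big\},$$

where the middle term is zero if $j^*\le J$. There are two cases.

- If $K\le n^{1/(2\gamma+1)}$, take $j^*=j_N$ and $2^J\asymp(Kn)^{1/(2\gamma+2)}$. The sum is at most $C2^{-\gamma J}$, so the last two terms are of order at most $(Kn)^{1/(2\gamma+2)}/n$.
- Otherwise, take $2^J\asymp n^{1/(2\gamma+1)}$ and $j^*=\min(J,j_N)$. The bound is then $C\{2^{-2\gamma j_N}+n^{-2\gamma/(2\gamma+1)}\}$.

In both cases, $J$ is admissible for large $n$ and $\mathcal A(n)\le C\Psi$. Since $1/(n\epsilon)\le\Psi$ for large $n$, Proposition 1 proves (2.2).

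*Part (b).* Let $\Pi_m$ project onto the first $m$ population eigenfunctions. By the min-max principle, the $(2m+1)$th eigenvalue of $\widehat\Sigma$ is at most $m^{-1}{\rm tr}\{(I-\Pi_m)\widehat\Sigma\}$. The trace has mean $\Theta_m$. Hence this eigenvalue is at most $4\Theta_m/(m\epsilon)$ with probability at least $1-\epsilon/4$.

Consider the variables $\langle X,h\rangle$ with $\|\langle X,h\rangle\|_P=1$ and $\Theta_m\|h\|^2\le c_1^2n_0/4$. Splitting $h$ by $\Pi_m$ bounds the expectation in Lemma 1 by $(m/n_0)^{1/2}+c_1/2$, which is at most $c_1$ for large $n$. By homogeneity, with probability at least $1-e^{-c_1n_0}$,

$$\|\langle X,h\rangle\|_P^2\le C\{\langle h,\widehat\Sigma h\rangle+\Theta_m\|h\|^2/n_0\}\quad\text{for all }h.$$

Let $\widehat\Pi$ project onto the span of the $\widehat\eta_k$ with $k\le2m$. On the two events above, the covariance of $(I-\widehat\Pi)X$ has operator norm at most $C\Theta_m/(m\epsilon)$. Therefore

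$$\|T'(I-\widehat\Pi)X\|_P^2\le C\|\mathfrak B'\|_{L^2}^2\Theta_m/(m\epsilon).$$

Take $b_k=T'\widehat\eta_k$ for these scores and $b_k=0$ for all other features, and choose $J$ with $m<2^J\le2m$. The weighted sum in $\mathcal A(n)$ then vanishes. Proposition 1, applied with $\epsilon/2$, proves (2.3). ∎

### S1.4. Proof of Theorem 3

Fix a nonzero smooth $\varphi$ with compact support in $(0,1)$. Let $\{e_i\}$ now denote an orthonormal sequence in $H$, and set $\mathfrak U=0$. For $0<b\le1$ and $1\le k\le1/b$, define

$$X(s)=c_Lb^\alpha\sum_k\xi_k\varphi(s/b-k+1),\qquad\Lambda_k(x)=\frac{\int D^dx(s)\,\varphi^{(d)}(s/b-k+1)\,ds}{b\int|\varphi^{(d)}|}, \tag{S.10}$$

where the $\xi_k$ are independent standard normal variables. The mean-square increments of $D^{\underline\alpha}X$ have norm at most $Cc_Lb^{\alpha-\underline\alpha}\min(1,|s-s'|/b)$. Hence Condition 2 holds for a small constant $c_L$ that does not depend on $b$.

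We have $|\Lambda_k(x)|\le\|x\|_{(d)}$ and $\Lambda_k(X)=c_2b^\gamma\xi_k$, for a constant $c_2>0$. Integration by parts shows that $\Lambda_k$ has a smooth kernel. It suffices to treat the sample-size term and the grid terms of $\Psi$ separately.

*The sample-size term.* Put

$$K'=\min(K,\lfloor n^{1/(2\gamma+1)}\rfloor),\qquad m=\lceil(K'n)^{1/(2\gamma+2)}\rceil\ge K',\qquad b=1/m .$$

Let $\varepsilon$ be Gaussian with covariance $\sigma^2/K'$ times the projection onto the span of $e_1,\ldots,e_{K'}$. For a $K'\times m$ matrix $\Omega$ of signs and a constant $0<h\le R/5$, put

$$T_\Omega x=\frac hm\sum_{i,k}\Omega_{ik}\Lambda_k(x)e_i .$$

Give $\Omega$ the uniform distribution. For fixed $u\in\{\pm1\}^m$, we have $E\exp\{|\Omega u|^2/(4m)\}\le2^{K'/2}$. Hence

$$P\big(\max_u|\Omega u|>5m\big)\le2^{3m/2}e^{-25m/4}<0.01 .$$

Outside this event, convexity gives $\|T_\Omega\|\le5h\le R$, so the model lies in $\mathcal P_K$.

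Put $\vartheta=hc_2m^{-\gamma-1}$. Changing one sign gives a Kullback–Leibler divergence of at most $2n\vartheta^2K'/\sigma^2$, even if the curves are observed completely. This is at most $1/2$ for a small constant $h$. By Pinsker's inequality, any estimate of a given sign is wrong with prior-averaged probability at least $1/4$. Hence, with probability at least $1/7$, at least one eighth of the signs are wrong.

Given any method, estimate $\Omega_{ik}$ by the sign of $E\{\langle\widehat Y_{\rm pred},e_i\rangle\xi_{k,\rm new}\mid\text{data}\}$. This is a statistic, because the law of $(X,\delta)$ does not depend on $\Omega$. If the expectation is undefined, then $\mathcal R=\infty$ and any sign may be used. By Bessel's inequality, $\mathcal R$ is at least $\vartheta^2$ times the number of wrong signs.

Since $1/7-0.01>1/8$, some admissible $\Omega$ satisfies

$$P\big(\mathcal R\ge\vartheta^2K'm/8\big)\ge1/8 .$$

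Finally, $\vartheta^2K'm\asymp m/n$, which has the order of the first term of (1.4).

*The grid terms.* Take $b=\max\{N^{-1},(\sigma_X^2/N)^{1/(2\alpha+1)}\}$. Keep only $k=1$ in (S.10), and let $Tx=R\Lambda_1(x)e_1$.

If $b=1/N$, then $X$ vanishes on the grid. Otherwise, the sum of its squared grid values is at most $C\xi_1^2Nb^{2\alpha+1}=C\xi_1^2\sigma_X^2$. In either case, the conditional variance of $\xi_{1,\rm new}$ given $W_{\rm new}$ is bounded below by a positive constant. Every method therefore has $\mathcal R\ge cb^{2\gamma}$, which has the order of the last two terms of (1.4). ∎

### S1.5. Proof of Theorem 4

Use (S.10) with $b=1/m$ and $m=\lceil(n/\eta)^{1/(2\gamma+1)}\rceil$, where $\eta>0$ is chosen below. Let $Tx=R\Lambda_k(x)e_1$, with $k$ uniform on $\{1,\ldots,m\}$. Let $\varepsilon$ be $\sigma e_1$ times a standard normal variable. Then

$$y=\vartheta\,\Xi u_k+\sigma z,\qquad\vartheta=Rc_2m^{-\gamma},$$

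where $\Xi$ is the $n\times m$ matrix of scores, $u_k$ is a coordinate vector, and $z$ is standard Gaussian. Note that $n\vartheta^2\le R^2c_2^2\eta m$.

The sum in (2.4) for smoother $g$ has the form $\xi_{\rm new}^{\rm T}B_gy$, where the matrix $B_g$ depends only on $\Xi$. Therefore $\mathcal R\ge|\widehat z_1B_{\widehat g}y-\vartheta u_k|^2$. This is at least $3\vartheta^2/4$ unless

$$|(B_gy)_k|>|B_gy|/2\quad\text{for some }g. \tag{S.11}$$

With probability tending to one, every column of $\Xi$ has squared norm at most $2n$. Condition on such a $\Xi$. Fix $g$ with $B_g\ne0$, and rescale $B=B_g$ to have Frobenius norm one. Let $s_i$ be its singular values.

Anderson's (1955) inequality states that a translation cannot increase the centered Gaussian measure of a symmetric convex set. Hence, for $t>0$,

$$P(|By|\le\sigma t)\le P(|Bz|\le t)\le e^{1/2}\prod_i(1+s_i^2/t^2)^{-1/2}\le2t .$$

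Averaging over $k$ and using the Cauchy–Schwarz inequality gives $E(By)_k^2\le(2n\vartheta^2+\sigma^2)/m$. Consequently,

$$P\big(|(By)_k|>\sigma t/2\big)\le4t^{-2}\big(2R^2c_2^2\eta/\sigma^2+1/m\big).$$

Take $t=1/(16G)$. Choose $\eta$ small and then $n$ large, so that the last bound is at most $1/(8G)$. A union bound shows that (S.11) has probability at most $1/4+o(1)$. Thus some $k$ satisfies $P(\mathcal R\ge3\vartheta^2/4)\ge1/2$. Since $\vartheta^2\asymp n^{-2\gamma/(2\gamma+1)}$, the theorem follows. ∎
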